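\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.7cm,nohead]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}
\newcommand{\R}{\mathbb R}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{When alternating projections find the nearest point in every order: a classification for second-order, semidefinite and smooth strictly convex cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alternating projections converge to a point of an intersection of convex cones, but usually not to the nearest one. We classify the finite families of cones for which the limit is the nearest point for every starting point and every order of the projections. The members of the family may be subspaces, half-spaces, smooth strictly convex cones of dimension at least three, or orbit cones, a class which contains the second-order and positive semidefinite cones. Each of them may be placed isometrically, as a cylinder, in any position in a Euclidean space. Apart from two trivial kinds of orthogonal summands, the families with this property are the non-obtuse systems, which generalize the constraints of the monotone extended second-order cone (MESOC). In particular, if the intersection has interior points, then a smooth strictly convex member is either circular or orthogonal to all the other constraints.
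\end{abstract}

\section{Introduction}
Our aim is to determine when the projection onto an intersection of cones is obtained by just projecting onto the cones in turn. For subspaces this is always so, by the theorems of von Neumann and Halperin \cite{vN,Halperin}. For two half-planes it can fail, and for this reason projection methods in conic optimization carry the correction terms of Dykstra's algorithm \cite{BoyleDykstra,HenrionMalick}. Bauschke, Burachik, Herman and Kaya \cite[Section~5]{BBHK} asked for more cases in which plain alternating projections suffice. Several sufficient conditions are known, usually for one prescribed order of the sets; see \cite{BBHK,BBW,NN2012} and, for proximal maps, \cite{Yu}. We know of no earlier classification that involves a non-polyhedral cone.

Our starting point is the monotone extended second-order cone
\[
{\mathcal L}_{p,q}=\{(x,u)\in\R^p\times\R^q:~x_1\ge\dots\ge x_p\ge\|u\|\}
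\]
of Ferreira, Gao and N\'emeth \cite{FGN}, who reduced the projection onto it to isotonic regression. This cone has two special features. Normals of different constraints never make an acute angle, and all the constraints are invariant under the rotations of the curved one. Abstracting these features, we define \emph{non-obtuse systems}, and we show that on such a system alternating projections find the nearest point in every order.

The main result, Theorem~\ref{th:main}, is the converse. It concerns finite families of \emph{standard cones} in a finite-dimensional space. These are the subspaces, the half-spaces, the cylinders over smooth strictly convex cones of dimension at least three (such as $\ell_s$-cones with $1<s<\infty$ and three-dimensional power cones), and the orbit cones (such as second-order cones, positive semidefinite cones, and the operator and nuclear norm cones of complex matrices). Nothing is assumed about their relative position, and no constraint qualification is needed. If the nearest point is found from every starting point and in every order, then the family is an orthogonal sum of a family whose intersection is a subspace, some single cones, and a non-obtuse system. Thus the convergence of the algorithm to the right point forces the constraints to share their symmetries.

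The sufficiency part combines two known ideas. Cones with pairwise non-acute facet normals are the isotone projection cones of Isac and N\'emeth \cite{IsacNemeth}, and this sign pattern is the basis of the projection method in \cite{NN2010}. The reduction of an invariant projection problem to a polyhedral one is used in \cite{FGN} for the Euclidean norm and belongs in general to the theory in \cite{Lewis}. The work lies in the necessity part, where no symmetry is given in advance. We produce it from long products of projections onto faces of the cones.

Section~\ref{sec:prel} contains the notation and the results that we quote. Standard cones are studied in Section~\ref{sec:standard} and non-obtuse systems in Section~\ref{sec:systems}. In Section~\ref{sec:normals} we derive the necessary conditions, and in Section~\ref{sec:class} we prove the classification. It is applied to the MESOC and related cones in Section~\ref{sec:appl}. The last section describes what is not covered.

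\section{Preliminaries}\label{sec:prel}
Throughout, $E$ is a finite-dimensional Euclidean space, $\oplus$ denotes an orthogonal sum, and \emph{cone} means closed convex cone. A cone is \emph{proper} if it is pointed and has interior points. We write $P_C$ for the projection onto a closed convex set $C$. The \emph{polar} of a cone $C$ is $C^\circ=\{y:\la y,z\ra\le0\ \forall z\in C\}$. By Moreau's theorem \cite{Moreau}, $z=P_Cz+P_{C^\circ}z$ is the only way of writing $z$ as a sum of orthogonal elements of $C$ and $C^\circ$.

Let $W_1,\dots,W_m$ be distinct cones and set
\[
K:=W_1\cap\dots\cap W_m,\qquad N:=K^\circ,\qquad M_i:=W_i^\circ\subseteq N.
\]
A sequence of \emph{alternating projections} has the form $z_k=P_{W_{i_k}}z_{k-1}$, where every index occurs infinitely often among the $i_k$. Every such sequence converges to a point of $K$ \cite{EKN}. We call the family \emph{exact} if the limit is always $P_Kz_0$.

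\begin{proposition}\label{pr:exact}
The following statements are equivalent:
\begin{itemize}
\item[(i)] The family is exact.
\item[(ii)] For all $i$ and $z_0$, the cyclic order $W_i,W_{i+1},\dots$ (indices modulo $m$) gives the limit $P_Kz_0$.
\item[(iii)] $P_KP_{W_i}=P_K$ for all $i$.
\item[(iv)] $P_{W_i}(N)\subseteq N$ for all $i$.
\end{itemize}
In this case $P_{W_i}$ and $P_{M_i}$ map every face of $N$ into itself.
\end{proposition}
\begin{proof}
Clearly (i) implies (ii). Deleting the first step of a cyclic sequence shows that (ii) implies (iii). Under (iii) the point $P_Kz_k$ does not depend on $k$, which gives (i). Since $N=P_K^{-1}(0)$, item (iii) implies (iv).

Assume (iv). For $y\in N$, both terms of $y=P_{W_i}y+P_{M_i}y$ lie in $N$, which proves the statement on faces. Write $z=p+y$ with $p=P_Kz$. Then $y$, $P_{W_i}y$ and $P_{M_i}y$ lie in the face $N\cap p^\perp$. Moreau's theorem gives first $P_{W_i}z=p+P_{W_i}y$ and then $P_KP_{W_i}z=p$.
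\end{proof}

To treat vectors, symmetric matrices and rectangular matrices together, we use the following notion. Let $\mathfrak g=\mathfrak k+\mathfrak p$ be a Cartan decomposition of a noncompact real simple Lie algebra with Killing form $B$. Give $\mathfrak p$ a positive multiple of $B$ as scalar product. For $A\in\mathfrak k$ and $u\in\mathfrak p$ write $Au:=[A,u]$, and let $G$ be the compact connected group of isometries of $\mathfrak p$ generated by the maps $e^A$. A \emph{Cartan space} is a subspace $U\subseteq E$ identified isometrically with such a $\mathfrak p$. We let $G$ act as the identity on $U^\perp$. The main examples are:
\begin{itemize}
\item $\R^q$ with $q\ge2$, where the orbits are the spheres;
\item the real symmetric or complex Hermitian matrices of order $r\ge2$ and trace zero, where an orbit consists of the matrices with given eigenvalues;
\item the complex matrices of a given size, or the real matrices of a given non-square size, where an orbit consists of the matrices with given singular values.
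\end{itemize}
We need the following classical facts; see \cite{Helgason,Kostant,Lewis}.

\begin{theorem}\label{th:cartan}
Let $U$ be a Cartan space, $\mathfrak a\subseteq U$ a maximal abelian subspace, and $D\subseteq\mathfrak a$ a closed Weyl chamber.
\begin{itemize}
\item[(i)] The group $G$ acts irreducibly on $U$, and $\dim U\ge2$.
\item[(ii)] The cone $D$ is simplicial, and its outer facet normals in $\mathfrak a$ have pairwise nonpositive scalar products. Each orbit $Gu$ meets $D$ in exactly one point $u^\downarrow$, and $\la u,v\ra\le\la u^\downarrow,v^\downarrow\ra$ for all $u,v\in U$.
\item[(iii)] $P_{\mathfrak a}(Gu)=\conv(Gu\cap\mathfrak a)$ for all $u\in U$.
\item[(iv)] If $u$ is regular, that is, if $u^\downarrow$ lies in the relative interior of $D$, then $\la\cdot,u\ra$ has a unique maximizer on each orbit. The non-regular elements form a semialgebraic set of codimension at least two in $U$.
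\end{itemize}
\end{theorem}

For $s\in U$ put $U_s:=\{u\in U:[s,u]=0\}$. Since $B(As,u)=B(A,[s,u])$, this is the normal space in $U$ of the orbit $Gs$ at $s$.

\section{The standard cones}\label{sec:standard}
For a cone $W$ we use the notation
\[
M:=W^\circ,\qquad V:=\spn M,\qquad Q:=W\cap V,
\]
so that $W=V^\perp\oplus Q$. We call $V$ the \emph{essential space} of $W$. If $M$ is pointed, then $\Sigma$ denotes the set of unit vectors on its extreme rays. Indices and primes on $W$ carry over to these objects.

We say that $W$ is \emph{round} if $\dim V\ge3$ and $Q$ is a smooth and strictly convex proper cone in $V$. This means that $Q$ and $M$ have exactly one supporting hyperplane in $V$ at each nonzero relative boundary point. Then $\Sigma$ consists of all unit vectors in the relative boundary of $M$. Each $b\in\Sigma$ is orthogonal to exactly one unit vector $\nu(b)\in Q$, and $\nu$ is a homeomorphism onto the set of unit vectors in the relative boundary of $Q$.

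An \emph{orbit cone} is a cone of the form
\begin{equation}\label{eq:orbit}
W(S,a):=\Big\{z\in E:~\max_{s\in S}\la s,z\ra\le\la a,z\ra\Big\},
\end{equation}
where $S\neq\{0\}$ is an orbit in a Cartan space $U$ and $0\ne a\in U^\perp$. By irreducibility, $0$ is an interior point of $\conv S$ in $U$. Hence $V=U\oplus\R a$, the vector $-a$ lies in the relative interior of $M=\cone(S-a)$, and $\la a,\cdot\ra>0$ on $Q\setminus\{0\}$. The set $\Sigma$ is a positive multiple of $S-a$. We call $W(S,a)$ \emph{circular} if $S$ is a whole sphere of $U$. For $S=\{0\}$, formula \eqref{eq:orbit} gives a half-space.

A cone is \emph{curved} if it is round or an orbit cone. It is \emph{standard} if it is curved, a half-space or a subspace. For curved cones and half-spaces, $\Sigma$ is compact and connected.

\begin{remark}
The circular cones are the second-order cones $\|P_Uz\|\le\la a,z\ra$ of arbitrary aperture. The cone of real positive semidefinite matrices of order $r\ge 2$ is $W(S,I/r)$ with $S=\{I/r-vv^\top:\|v\|=1\}$. In the third example of Section~\ref{sec:prel}, the orbits of partial isometries give the epigraphs of the operator, Ky Fan and nuclear norms.
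\end{remark}

The next lemma uses the familiar fact that a product of projections onto slowly turning subspaces approximates parallel transport. It is close to the computation of the normal holonomy of orbits by Heintze and Olmos \cite{HeintzeOlmos}.

\begin{lemma}\label{le:turn}
Let $U$ be a Cartan space, $0\neq s\in U$, and let $\Phi\subseteq U^\perp\oplus U_s$ be a cone. If a closed set $Y\subseteq E$ is mapped into itself by $P_{g\Phi}$ for all $g\in G$, then $g(Y\cap\Phi)\subseteq Y$ for all $g\in G$.
\end{lemma}
\begin{proof}
Let $\mathfrak k_s=\{A\in\mathfrak k:As=0\}$, and let $\mathfrak m$ be its orthogonal complement in $\mathfrak k$ with respect to the scalar product $-B$. If $u,v\in U_s$, then $[u,v]\in\mathfrak k_s$. Thus $B(Au,v)=B(A,[u,v])=0$ for $A\in\mathfrak m$, and so $A\Phi\perp\Phi$.

Let $z\in\Phi$ and $k\in G$ with $kz\in Y$. Take $A\in\mathfrak m$ and put $z_t=ke^{tA}z$ and $\Phi_t=ke^{tA}\Phi$. Since $\dot z_t\perp\Phi_t$, we have $P_{\Phi_t}(z_t-h\dot z_t)=z_t$. Projections are nonexpansive, so $\|P_{\Phi_t}z_{t-h}-z_t\|=O(h^2)$ uniformly in $t$, and
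\[
\|P_{\Phi_1}\cdots P_{\Phi_{2/n}}P_{\Phi_{1/n}}z_0-z_1\|=O(1/n).
\]
Therefore $ke^Az\in Y$.

It remains to show that the maps $e^A$ with $A\in\mathfrak m$ generate $G$. The Lie algebra generated by $\mathfrak m$ is normalized by $\mathfrak m$ and by $\mathfrak k_s$, so it is an ideal of $\mathfrak k$. Its orthogonal complement is an ideal contained in $\mathfrak k_s$. The vectors of $U$ annihilated by this second ideal form an invariant subspace containing $s$. By irreducibility the second ideal acts as zero on $U$, which proves the claim.
\end{proof}

A first consequence is that one orbit determines the others. We include a proof of this fact, without claiming that it is new.

\begin{lemma}\label{le:orbits}
Let $S\ne\{0\}$ be a $G$-orbit in a Cartan space $U$, and let $G'$ be a connected group of linear isometries of $U$ which preserves $S$. Then $G'$ preserves every $G$-orbit.
\end{lemma}
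\begin{proof}
For $u\in U$, let $Y(u)$ be the smallest closed set which contains $u$ and is mapped into itself by the projections onto the normal spaces $U_s$, $s\in S$. We have $u\in U_s$ when $s$ maximizes $\la\cdot,u\ra$ on $S$. Hence $Gu\subseteq Y(u)$ by Lemma~\ref{le:turn}. Next let $v\in\conv Gu$ and $s\in S$, and take a maximal abelian subspace $\mathfrak a$ containing $s$ and $P_{U_s}v$. Then $\mathfrak a\subseteq U_s$, so $P_{U_s}v=P_{\mathfrak a}v\in\conv Gu$ by Theorem~\ref{th:cartan}(iii). Thus $Y(u)\subseteq\conv Gu$, and
\[
Gu=\{v\in Y(u):~\|v\|=\|u\|\}.
\]
This description uses only $S$, so each $k\in G'$ permutes the $G$-orbits. The distance between $Gu$ and $Gv$ is $\|u^\downarrow-v^\downarrow\|$. Hence $u\mapsto(ku)^\downarrow$ is an isometry of $D$ onto itself which fixes $0$ and depends continuously on $k$. A simplicial cone has only finitely many such isometries. As $G'$ is connected, we always obtain the identity.
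\end{proof}

Let $W$ be curved. For $b\in\Sigma$ put
\[
\Phi_b:=W\cap b^\perp,\qquad H_b:=\R b\oplus\spn\Phi_b .
\]
We define the \emph{transports from $b$} as follows.
\begin{itemize}
\item If $W$ is round, then $\Phi_b=V^\perp\oplus\R_+\nu(b)$. A transport is a linear map on $H_b$ which fixes $V^\perp$ pointwise and sends $b,\nu(b)$ to $c,\nu(c)$ for some $c\in\Sigma$.
\item If $W$ is an orbit cone, a transport is the restriction to $H_b$ of an element of $G$.
\end{itemize}
For circular cones either definition may be used. In both cases a transport $g$ is an isometry with $g\Phi_b=\Phi_{gb}$, its inverse is a transport, and $gb$ can be any point of $\Sigma$. Moreover, if $q\in W$ and $M\cap q^\perp=\R_+b$, then $M\cap(gq)^\perp=\R_+gb$.

\begin{lemma}\label{le:transport}
Let $W$ be curved, $b\in\Sigma$, and let $g$ be a transport from $b$.
\begin{itemize}
\item[(i)] There are transports $g_t$ from $b$, $0\le t\le1$, such that $g_0$ is the identity, $g_1=g$, and $t\mapsto g_tz$ is Lipschitz for all $z\in H_b$.
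\item[(ii)] If $y\in H_b$, then $\la c-b,y\ra=o(\|c-b\|)$ as $c\to b$ in $\Sigma$.
\item[(iii)] If a closed set $Y$ is mapped into itself by $P_{\Phi_c}$ for all $c\in\Sigma$, then $g(Y\cap\Phi_b)=Y\cap\Phi_{gb}$.
\item[(iv)] The boundary points $q$ of $W$ for which $M\cap q^\perp$ is not a ray lie in a semialgebraic set of codimension at least three in $E$.
\end{itemize}
\end{lemma}
\begin{proof}
In (iii) it suffices to prove the inclusion $\subseteq$, since it can then be applied to $g^{-1}$.

Let $W=W(S,a)$, and let $b$ be a multiple of $s-a$. If $z\in\Phi_b$, then $s$ maximizes $\la\cdot,z\ra$ on $S$. Hence $H_b\subseteq U^\perp\oplus U_s$, which is the normal space of the manifold $\Sigma$ at $b$. This proves (ii), and (iii) follows from Lemma~\ref{le:turn}. Item (i) holds because $G$ is a connected Lie group. At a point as in (iv), the vector $P_Uq$ is not regular and $\la a,q\ra=\max_{s\in S}\la s,P_Uq\ra$. So (iv) follows from Theorem~\ref{th:cartan}(iv).

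Now let $W$ be round. By Moreau's theorem,
\[
V\setminus(M\cup Q)=\{\alpha c+\beta\nu(c):~c\in\Sigma,\ \alpha,\beta>0\},
\]
and this is a connected open subset of $V$. Join $b+\nu(b)$ to $gb+\nu(gb)$ by a polygonal path in it. The normalized projections of this path onto $M$ and $Q$ are Lipschitz paths $c_t$ and $\nu_t=\nu(c_t)$, which gives (i). For (ii), note that $c-b\in V$, that $\la c-b,b\ra=-\|c-b\|^2/2$, and that
\[
0\ge\la c-b,\nu(b)\ra\ge\la c-b,\nu(b)-\nu(c)\ra=o(\|c-b\|).
\]
For (iii), let $w+\rho\nu_0\in Y$ with $w\in V^\perp$ and $\rho\ge0$. Projecting successively onto $\Phi_{c_{j/n}}$ for $j=1,\dots,n$, with $n$ large, we get
\[
w+\rho\prod_{j=1}^n\la\nu_{(j-1)/n},\nu_{j/n}\ra\,\nu_1\in Y.
\]
Each factor is $1-O(n^{-2})$, so $w+\rho\nu_1\in Y$. Finally, the points in (iv) are those of $V^\perp$.
\end{proof}

\section{The non-obtuse systems}\label{sec:systems}
Let $X,U_1,\dots,U_l$ be mutually orthogonal subspaces of $E$, where $U_1,\dots,U_l$ are Cartan spaces. A \emph{non-obtuse system} on $X\oplus U_1\oplus\dots\oplus U_l$ is a finite family of cones $W_i=W(S_i,a_i)$ such that $0\ne a_i\in X$, each $S_i$ is $\{0\}$ or an orbit in one of $U_1,\dots,U_l$, and
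\begin{equation}\label{eq:nonobtuse}
\la a_i,a_j\ra+\max_{s\in S_i,\ s'\in S_j}\la s,s'\ra\le0\qquad\text{for all } i\ne j.
\end{equation}
Several cones may use the same Cartan space. Condition \eqref{eq:nonobtuse} says that $\la y,y'\ra\le0$ for $y\in M_i$ and $y'\in M_j$.

We begin with the polyhedral case.

\begin{lemma}\label{le:poly}
Let $n_1,\dots,n_r$ be nonzero vectors with pairwise nonpositive scalar products. For $J\subseteq\{1,\dots,r\}$ put $C_J=\{z:\la n_j,z\ra\le0\ \forall j\in J\}$, and put $C=C_{\{1,\dots,r\}}$. Then $P_CP_{C_J}=P_C$. Moreover, for every $i$, if $\la n_i,z\ra\ge0$, then $\la n_i,P_{C_J}z\ra\ge0$.
\end{lemma}
\begin{proof}
We may assume $\|n_j\|=1$. The projection onto the $j$th half-space is $z\mapsto z-\max\{\la n_j,z\ra,0\}n_j$. If $y=\sum_i\lambda_in_i$ with $\lambda_i\ge0$, then $\la n_j,y\ra\le\lambda_j$, so the projection of $y$ is again a nonnegative combination of the $n_i$. By Proposition~\ref{pr:exact} the half-spaces form an exact family, and the same holds for each subfamily. Hence $P_{C_J}$ is a limit of products of the half-space projections. Each of these preserves the value of $P_C$ and the inequality $\la n_i,z\ra\ge0$.
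\end{proof}

Recall that Dykstra's algorithm keeps a correction $r_i$ for each cone, initially zero. A step with $W_i$ replaces $z$ by $z'=P_{W_i}(z+r_i)$ and $r_i$ by $r_i+z-z'$.

\begin{proposition}\label{pr:suff}
A non-obtuse system is exact. On such a system, Dykstra's algorithm and alternating projections, with the same starting point and the same order, have the same iterates.
\end{proposition}
\begin{proof}
We may assume $E=X\oplus U_1\oplus\dots\oplus U_l$. The cones $W_i$ and $K$ are invariant under the product of the groups of the Cartan spaces. So it is enough to consider points of $\mathcal D:=X\oplus D_1\oplus\dots\oplus D_l$, where $D_k$ is a closed Weyl chamber of $U_k$. Let $C$ be an invariant cone and $z\in\mathcal D$. By Theorem~\ref{th:cartan}(ii), the point of $\mathcal D$ on the orbit of $P_Cz$ is at least as close to $z$ as $P_Cz$. Therefore
\begin{equation}\label{eq:reduce}
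P_Cz=P_{C\cap\mathcal D}z\in\mathcal D .
\end{equation}
Let $s_i$ be the point of $S_i$ in $\mathcal D$. Then $W_i\cap\mathcal D=\{z\in\mathcal D:\la s_i-a_i,z\ra\le0\}$. Consider in $\spn\mathcal D$ the vectors $s_i-a_i$ together with the outer facet normals of $\mathcal D$. They have pairwise nonpositive scalar products, by \eqref{eq:nonobtuse}, by Theorem~\ref{th:cartan}(ii), and because $s_i-a_i\in\mathcal D$. Thus Lemma~\ref{le:poly} and \eqref{eq:reduce} give
\[
P_KP_{W_i}z=P_{K\cap\mathcal D}P_{W_i\cap\mathcal D}z=P_{K\cap\mathcal D}z=P_Kz,
\]
and the system is exact.

Now follow a sequence of alternating projections in $\mathcal D$. The displacement $z-P_{W_i}z$ in a step with $W_i$ is a combination of those defining normals of $W_i\cap\mathcal D$ which are orthogonal to $P_{W_i}z$. By the last part of Lemma~\ref{le:poly}, these normals are also orthogonal to the result of every later step with $W_i$. Hence, at any step with $W_i$, the sum $r_i\in M_i$ of the earlier displacements for $W_i$ is orthogonal to $P_{W_i}z$. Moreau's theorem gives $P_{W_i}(z+r_i)=P_{W_i}z$, and the second statement follows by induction.
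\end{proof}

\section{The normals of an exact family}\label{sec:normals}
In this section $W_1,\dots,W_m$ is an exact family of standard cones, and $W,W'$ denote distinct members of it. We first show that $N$ inherits part of the symmetry of each member.

\begin{lemma}\label{le:faces}
For every $b\in M$ we have $P_{W\cap b^\perp}(N)\subseteq N$. In particular, $P_{V^\perp}(N)\subseteq N$. If $W$ is curved and $g$ is a transport from $b\in\Sigma$, then
\begin{equation}\label{eq:inv}
g(N\cap\Phi_b)=N\cap\Phi_{gb},\qquad g(K\cap\Phi_b)\subseteq K.
\end{equation}
\end{lemma}
\begin{proof}
Let $y\in N$ and $w=P_{W\cap b^\perp}y$. For $t>0$, the point $w_t=P_W(y+tb)$ lies in $N$ by Proposition~\ref{pr:exact}. Comparing its distance to $y+tb$ with that of $w$, we obtain
\[
\|w_t-y\|^2-2t\la b,w_t\ra\le\|w-y\|^2 .
\]
Since $\la b,w_t\ra\le0$, the points $w_t$ are bounded. Every cluster point as $t\to\infty$ lies in $W\cap b^\perp$ and is at least as close to $y$ as $w$. Thus $w_t\to w$ and $w\in N$. If $b$ is in the relative interior of $M$, then $W\cap b^\perp=V^\perp$.

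The first formula in \eqref{eq:inv} now follows from Lemma~\ref{le:transport}(iii). For the second, let $q\in K\cap\Phi_b$ and $y\in N$. Then $P_{\Phi_{gb}}y=gy_0$ for some $y_0\in N\cap\Phi_b$. Since $gq\in\Phi_{gb}$, we have $\la gq,y\ra\le\la gq,gy_0\ra=\la q,y_0\ra\le0$.
\end{proof}

\begin{lemma}\label{le:split}
Let $L:=N\cap(-N)$. Then either $V\subseteq L$, or $V\perp L$ and $N\cap V=M$.
\end{lemma}
\begin{proof}
If $W$ is a subspace, then $V=M\subseteq L$. Otherwise we claim that $N\cap V$ is $M$ or $V$. This is clear for a half-space.

Let $W$ be curved and $y\in(N\cap V)\setminus M$. As $Q$ is generated by its relative boundary, there are $b\in\Sigma$ and $v\in Q\cap b^\perp$ with $\la y,v\ra>0$. Then $y_1=P_{\Phi_b}y$ is a nonzero point of $Q$, and by Lemma~\ref{le:faces} all its transports lie in $N$. If $W$ is round, this gives $Q\subseteq N$, and so $V=Q+M\subseteq N$. If $W=W(S,a)$, the average of $gy_1$ over $G$ is a positive multiple of $a$. Since $-a$ is in the relative interior of $M$, we get $V=\R_+a+M\subseteq N$. This proves the claim.

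If $N\cap V=V$, then $V\subseteq L$. If $N\cap V=M$, then $L\cap M=\{0\}$ because $M$ is pointed. As $L$ is a face of $N$, we have $P_M(L)\subseteq L\cap M=\{0\}$. So the subspace $L$ is contained in $W$, which means that $L\perp V$.
\end{proof}

For the rest of this section we assume that $K$ has interior points and that no member is $E$. Then every member is curved or a half-space, $N$ is pointed, $N=M_1+\dots+M_m$, and $N\cap V_i=M_i$ for all $i$.

\begin{lemma}\label{le:nonacute}
Each $M_i$ is a face of $N$, and $\la y,y'\ra\le0$ for all $y\in M_i$ and $y'\in M_j$ with $i\ne j$. The sets $\Sigma_1,\dots,\Sigma_m$ are the connected components of the set of unit vectors on the extreme rays of $N$.
\end{lemma}
\begin{proof}
Let $y,y'\in N$ with $y+y'\in M_i$. Their projections onto $V_i^\perp$ lie in $N$ and add up to zero, so they vanish. Hence $y,y'\in N\cap V_i=M_i$, and $M_i$ is a face. As $N$ is the sum of these faces, its extreme rays are generated by $\Sigma_1\cup\dots\cup\Sigma_m$.

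For $b\in\Sigma_j$, Proposition~\ref{pr:exact} gives $P_{M_i}b\in\R_+b$. Thus $b\in M_i$ or $b\in W_i$. Since $\Sigma_j$ is connected and $M_i\cap W_i=\{0\}$, either $M_j\subseteq M_i$ or $M_j\subseteq W_i$. The second alternative is symmetric in $i$ and $j$. If it failed, we would have $M_j\subseteq M_i\subseteq M_j$, contrary to $W_i\ne W_j$. So it holds, and in particular the compact connected sets $\Sigma_i$ are disjoint.
\end{proof}

We call $(b,b')\in\Sigma\times\Sigma'$ an \emph{adjacent pair} if $N\cap q^\perp=\cone\{b,b'\}$ for some $q\in K$, and we say that $q$ \emph{exposes} the pair. Since $M$ and $M'$ are faces, we then have $M\cap q^\perp=\R_+b$ and $M'\cap q^\perp=\R_+b'$.

\begin{lemma}\label{le:exist}
Any two members $W,W'$ have an adjacent pair.
\end{lemma}
\begin{proof}
Fix $c\in\Sigma$ and $c'\in\Sigma'$. Let $Z$ be the union of the exceptional sets of Lemma~\ref{le:transport}(iv) for $W$ and $W'$, where a half-space contributes nothing. The semialgebraic set $Z+\spn\{c,c'\}$ has positive codimension, so there is $p\in\inte K$ outside it.

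The set of $(\sigma,\sigma')\in\R^2_+$ with $q:=p+\sigma c+\sigma'c'\in W\cap W'$ is compact. Indeed, if $d=\sigma c+\sigma'c'$ lies in $W\cap W'$, then $\la d,d\ra\le0$, and $\sigma=\sigma'=0$ because $N$ is pointed. Choose $q$ with $\sigma+\sigma'$ maximal. Since $c\in W'$, we could increase $\sigma$ if $q$ were interior to $W$. So $q$ is a boundary point of $W$, and likewise of $W'$. As $q\notin Z$, both $M\cap q^\perp$ and $M'\cap q^\perp$ are rays. Every other member $W_j$ contains $c$ and $c'$, so $q\in\inte W_j$ and $M_j\cap q^\perp=\{0\}$. The result follows from $N\cap q^\perp=\sum_j(M_j\cap q^\perp)$.
\end{proof}

The next lemma is the main step. It shows that the transports of one cone also move the normals of the other cones.

\begin{lemma}\label{le:pair}
Let $W$ be curved and let $(b,b')$ be an adjacent pair of $W,W'$, exposed by $q$. Then $b'\in H_b$. For every transport $g$ from $b$, the pair $(gb,gb')$ is an adjacent pair of $W,W'$, exposed by $gq$.
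\end{lemma}
\begin{proof}
We first show that, whenever $p\in K$ and $M\cap p^\perp=\R_+c$ with $c\in\Sigma$,
\begin{equation}\label{eq:tangent}
y-\la y,c\ra c\in N\cap p^\perp\cap\Phi_c\qquad\text{for all } y\in N\cap p^\perp.
\end{equation}
Take $t>\|y\|$. The point $y+tc$ lies in the face $N\cap p^\perp$ and not in $W$. Hence $P_M(y+tc)=\tau c$ with $\tau>0$. The point $P_W(y+tc)=y+(t-\tau)c$ lies in the same face and is orthogonal to $c$, which proves \eqref{eq:tangent}.

It follows that $b'\in H_b$ and $N\cap q^\perp\cap\Phi_b=\R_+n$, where $n$ is the unit vector in the direction of $b'-\la b',b\ra b$. Take a path $g_t$ as in Lemma~\ref{le:transport}(i), and put $q_t=g_tq$, $b_t=g_tb$ and $n_t=g_tn$. By \eqref{eq:inv},
\[
q_t\in K,\qquad N\cap q_t^\perp\cap\Phi_{b_t}=\R_+n_t,
\]
and also $M\cap q_t^\perp=\R_+b_t$. By \eqref{eq:tangent}, the pointed cone $N\cap q_t^\perp$ lies in $\R b_t+\R_+n_t$. It contains $b_t$ and $n_t$. Hence it equals $\cone\{b_t,y_t\}$ for a unit vector
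\begin{equation}\label{eq:yt}
y_t=f(t)\,b_t+\sqrt{1-f(t)^2}\;n_t,\qquad -1<f(t)\le0,
\end{equation}
and $y_0=b'$. The vector $y_t$ generates an extreme ray of $N$, and it is the only point of the compact set $(\bigcup_j\Sigma_j)\setminus\Sigma$ which is orthogonal to $q_t$. So it depends continuously on $t$ and stays in the component $\Sigma'$. Thus $(b_t,y_t)$ is an adjacent pair of $W,W'$ for every $t$.

It remains to show that $f(t)=\la b_t,y_t\ra$ is constant. Fix $t$ and let $\Delta$ denote the increment from $t$ to $t+h$. Then
\[
\Delta f=\la\Delta b,y_t\ra+\la b_t,\Delta y\ra+\la\Delta b,\Delta y\ra .
\]
Since $y_t\in H_{b_t}$, the first term is $o(\|\Delta b\|)$ by Lemma~\ref{le:transport}(ii). If $W'$ is curved, then \eqref{eq:tangent} and Lemma~\ref{le:transport}(ii), applied to $W'$, show that the second term is $o(\|\Delta y\|)$. If $W'$ is a half-space, then $\Delta y=0$. Furthermore, $\|\Delta b\|=O(|h|)$, and $\|\Delta y\|=O(|h|+|\Delta f|)$ by \eqref{eq:yt}. Hence $\Delta f=o(|h|+|\Delta f|)$, that is, $f'(t)=0$. This holds for every $t$, so $f$ is constant and $y_1=gb'$.
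\end{proof}

Applying Lemma~\ref{le:exist}, and then Lemma~\ref{le:pair} to $W'$ if it is curved, we obtain:
\begin{equation}\label{eq:all}
\text{every } b'\in\Sigma' \text{ belongs to an adjacent pair of } W,W'.
\end{equation}

\begin{lemma}\label{le:round}
If $W$ is round and not circular, then $V\perp V'$ for every other member $W'$.
\end{lemma}
\begin{proof}
We use the following observation. If $\Sigma$ or $\nu(\Sigma)$ lies in an affine hyperplane of $V$, then $W$ is circular. Indeed, the hyperplane misses the origin, since $M$ and $Q$ span $V$. It cuts $M$, respectively $Q$, in a convex body whose relative boundary lies in the unit sphere, and such a body is the section of the unit ball by the hyperplane.

Suppose that $V$ and $V'$ are not orthogonal. By \eqref{eq:all} there is an adjacent pair $(b,b')$ with $P_Vb'\ne0$. Let $q$ expose it. Since $b'\in H_b$ and $M\cap q^\perp=\R_+b$, we can write
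\[
b'=w+\alpha b+\beta\nu(b),\qquad q=q_0+\sigma\nu(b),
\]
where $w,q_0\in V^\perp$, $(\alpha,\beta)\ne(0,0)$ and $\sigma>0$. Put $\pi(c)=\alpha c+\beta\nu(c)$ and $\Pi=\pi(\Sigma)$. By Lemma~\ref{le:pair}, we have $w+\Pi\subseteq\Sigma'$, and the pair $(c,w+\pi(c))$ is exposed by $q_0+\sigma\nu(c)$. Consequently,
\begin{equation}\label{eq:max}
\pi(c)\text{ is the only maximizer of }\la\cdot,\nu(c)\ra\text{ on }\Pi,\text{ and the maximum is }\beta .
\end{equation}
If $\Pi$ is a single point $\pi$, then $\pi\neq0$ and $\la\pi,c\ra=\alpha$ for all $c\in\Sigma$, so $W$ is circular.

Assume that $\Pi$ has more than one point. We have $M\cap V'=M\cap M'=\{0\}$. By separation, there is a unit vector $e\in V$ which is orthogonal to $V\cap V'$ and negative on $M\setminus\{0\}$. So $e$ lies in the relative interior of $Q$. Let $U=V\cap e^\perp$. The points of $\Pi$ have equal norms and their differences lie in $V\cap V'$. Hence $\Pi=\gamma e+\Pi_0$, where $\Pi_0$ is a compact subset of a sphere of some radius $\rho>0$ about the origin of $U$.

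For $0\ne u\in U$, the line $u+\R e$ meets the relative boundary of $Q$. So, by \eqref{eq:max}, every nonzero linear function on $U$ has a unique maximizer on $\Pi_0$. It follows that $\conv\Pi_0$ has interior points in $U$ and that its boundary lies in $\Pi_0$. Therefore $\Pi_0$ is the whole sphere. With $\theta=\la\nu(c),e\ra$, statement \eqref{eq:max} now gives
\[
\gamma\theta+\rho\sqrt{1-\theta^2}=\beta .
\]
The left side is strictly concave in $\theta$, so there are at most two solutions. As $\Sigma$ is connected, $\la\nu(c),e\ra$ is constant, and again $W$ is circular. In both cases we have a contradiction.
\end{proof}

\begin{lemma}\label{le:blocks}
Let $W=W(S,a)$ be an orbit cone with Cartan space $U$ and group $G$, and let $W'$ be a half-space or an orbit cone. Then either $V'\perp U$, or $W'=W(S',a')$, where $S'$ is a nonzero $G$-orbit in $U$ and $a'\perp U$.
\end{lemma}
\begin{proof}
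By \eqref{eq:all} and Lemma~\ref{le:pair}, the set $\Sigma'$ is $G$-invariant. Suppose that $P_Ub'\ne0$ for some $b'\in\Sigma'$. The differences of points of $Gb'$ span a nonzero invariant subspace of $U$, hence all of $U$. So $W'$ is an orbit cone $W(S',a')$, and its Cartan space $U'$, which is spanned by the differences of points of $\Sigma'$, contains $U$. Then $\Sigma$ is not orthogonal to $U'$. Exchanging the roles of the cones, we find that $U'=U$ and that $\Sigma$ is invariant under the group $G'$ of $W'$. Thus $S'$ is $G$-invariant and $S$ is $G'$-invariant. By Lemma~\ref{le:orbits}, the $G'$-orbit $S'$ lies in one $G$-orbit, and so it equals that orbit.
\end{proof}

\section{Classification of the exact families}\label{sec:class}
We can now state and prove the main result. Any of the summands and parts in it may be absent.

\begin{theorem}\label{th:main}
A finite family of standard cones in $E$ is exact if and only if there are an orthogonal decomposition
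\[
E=L\oplus V_1\oplus\dots\oplus V_k\oplus X\oplus U_1\oplus\dots\oplus U_l
\]
and a partition of the family into the following three parts:
\begin{itemize}
\item[$(1)$] cones whose intersection is the subspace $L^\perp$;
\item[$(2)$] $k$ round cones, with essential spaces $V_1,\dots,V_k$;
\item[$(3)$] a non-obtuse system on $X\oplus U_1\oplus\dots\oplus U_l$.
\end{itemize}
\end{theorem}
\begin{proof}
Suppose that the family has this form. The cones in part (1) contain $L^\perp$, so their essential spaces lie in $L$. Hence the components of the iterates in $L$, in each $V_j$, and in $X\oplus U_1\oplus\dots\oplus U_l$ evolve independently, and $P_K$ acts separately on these components. In $L$ the intersection is $\{0\}$, so the limit is the nearest point. In $V_j$ there is only one constraint. For the last component we use Proposition~\ref{pr:suff}. Thus the family is exact.

Conversely, let the family be exact and put $L=N\cap(-N)=K^\perp$. Let part (1) consist of the members whose essential space lies in $L$, and let $K_0$ be their intersection. By Lemma~\ref{le:split}, the other members have essential spaces in $L^\perp$, so they contain $L$. Therefore $K_0\cap L=K\cap L=\{0\}$. As $K_0\supseteq L^\perp$, we get $K_0=L^\perp$. The other members, restricted to $L^\perp$, form an exact family of half-spaces and curved cones. Its intersection is $K$, which has interior points in $L^\perp$. So all of Section~\ref{sec:normals} applies to it.

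Let part (2) consist of its round members which are not circular. By Lemma~\ref{le:round}, the essential space of each is orthogonal to those of all other members. Every remaining member is a half-space or an orbit cone, and we write it as $W(S_i,a_i)$. Let $U_1,\dots,U_l$ be the distinct nonzero subspaces among the spans of the $S_i$. Give each of them the Cartan structure of one of the cones in which it occurs. By Lemma~\ref{le:blocks}, these subspaces are mutually orthogonal, each $a_i$ is orthogonal to all of them, and each nonzero $S_i$ is an orbit for the chosen structure. Let $X$ be the orthogonal complement of $L\oplus V_1\oplus\dots\oplus V_k\oplus U_1\oplus\dots\oplus U_l$. Then $a_i\in X$ for all $i$, and \eqref{eq:nonobtuse} follows from Lemma~\ref{le:nonacute}.
\end{proof}

\begin{remark}
Part (1) contains the finite-dimensional case of the theorems of von Neumann and Halperin. If $K$ has interior points, then $L=\{0\}$ and this part contains no cone other than $E$.
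\end{remark}

\begin{corollary}\label{co:unique}
A cone $K\neq E$ with interior points is the intersection of at most one exact family of standard cones different from $E$. If this family exists, then Dykstra's algorithm and alternating projections have the same iterates on it, for every starting point and every order.
\end{corollary}
\begin{proof}
By Lemma~\ref{le:nonacute}, the polars of the members are generated by the connected components of the set of unit vectors on the extreme rays of $K^\circ$. So they are determined by $K$. For a single cone, the two algorithms both stop at the first projection. The second statement therefore follows from Theorem~\ref{th:main} and Proposition~\ref{pr:suff}.
\end{proof}

\section{An application to extended second-order cones}\label{sec:appl}
By Corollary~\ref{co:unique}, we can decide whether a cone with interior points has any description by standard cones for which the corrections are unnecessary. The next result shows that both the monotone chain and the Euclidean norm in the MESOC are essential for this. Its second part concerns the extended second-order cone studied in \cite{FerreiraNemeth}.

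\begin{corollary}\label{co:mesoc}
Let $p,q\ge2$.
\begin{itemize}
\item[(i)] Let $\|\cdot\|_\sharp$ be a smooth and strictly convex norm on $\R^q$. The cone
\[
\{(x,u)\in\R^p\times\R^q:~x_1\ge\dots\ge x_p\ge\|u\|_\sharp\}
\]
is the intersection of an exact family of standard cones if and only if $\|\cdot\|_\sharp$ is a multiple of the Euclidean norm. In this case its $p$ defining constraints form such a family.
\item[(ii)] The cone $\{(x,u)\in\R^p\times\R^q:x_i\ge\|u\|,\ i=1,\dots,p\}$ is not the intersection of an exact family of standard cones.
\end{itemize}
\end{corollary}
\begin{proof}
In both cases the defining constraints are standard cones with disjoint sets $\Sigma_i$. Each vector in these sets is the only unit outer normal of the intersection at some boundary point, so it generates an extreme ray of the polar. By Lemma~\ref{le:nonacute}, the defining constraints are therefore the only candidate for an exact family, apart from adding $E$.

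Let $e^i$ be the canonical unit vectors of $\R^p$. In (i), the vectors $a_i=e^i-e^{i+1}$ for $i<p$ and $a_p=e^p$ have pairwise nonpositive scalar products. If the norm is a multiple of the Euclidean one, the constraints form a non-obtuse system. Otherwise the round cone $x_p\ge\|u\|_\sharp$ is not circular, because the symmetry $u\mapsto-u$ would force its axis to be $e^p$. Its essential space is not orthogonal to $a_{p-1}$, so the family is not exact by Lemma~\ref{le:round}.

In (ii), for a unit vector $v$, the normals $(-e^1,v)$ and $(-e^2,v)$ have scalar product $1$. By Lemma~\ref{le:nonacute} the family is not exact.
\end{proof}

Thus the projection onto ${\mathcal L}_{p,q}$ is the limit of a process with two kinds of steps: replace $x_i$ and $x_{i+1}$ by their mean if $x_i<x_{i+1}$, or project $(x_p,u)$ onto the Lorentz cone. The $p$ steps may come in any order, provided that each recurs infinitely often. No blocks, weights or corrections have to be stored. By Proposition~\ref{pr:suff}, the same is true when $u$ is a complex matrix and the Lorentz cone is replaced by the epigraph of the operator norm or of the nuclear norm. A semidefinite example is the pair of constraints $Z\succeq0$ and $Z\preceq tI$ on $(Z,t)$. It is a non-obtuse system, since the normals $(-vv^\top,0)$ and $(ww^\top,-1)$ have scalar product $-\la v,w\ra^2$.

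\section{Final remarks}
For finite families of standard cones, we have determined when alternating projections find the nearest point from every start and in every order. The requirement on the order matters. For any cone $C$ and any ball centred at the origin, projecting first onto $C$ and then onto the ball gives the projection onto their intersection, whereas the reverse order can fail \cite{BBW}. We have not classified the families which work in one prescribed order.

Theorem~\ref{th:main} also does not cover translated cones or affine constraints, such as the budget constraint of the portfolio model in \cite{FGN}. Nor does it cover the exponential cone or general linear preimages of the semidefinite cone. Proposition~\ref{pr:exact} and the first statement of Lemma~\ref{le:faces} hold for arbitrary cones. It would be interesting to know which other cones they allow to interact with a second constraint.

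\end{document}
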